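\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathscr H}
\newcommand{\BB}{\mathscr B}
\newcommand{\FF}{\mathscr F}
\newcommand{\PP}{\mathscr P}
\newcommand{\NN}{\mathscr N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Oscillation of regularized iterates for split variational inclusions:\\ a square-root threshold for monotone step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the regularized algorithm of Dey, Izuchukwu, Taiwo and Reich for split variational inclusions, the step size $\lambda_n$ is also the parameter of an inner resolvent. We ask when the number of $\eps$-fluctuations of the iterates is bounded independently of the problem, once the operator constants and the scale of the data are fixed. We assume their parameter conditions and that the regularization parameters $\alpha_n$ are nonincreasing. For monotone step sizes with limit $\lambda$, such a bound exists for every $\eps>0$ if and only if $|\lambda_n-\lambda|=O(\sqrt{\alpha_n})$. For step sizes that need not be monotone, $o(\sqrt{\alpha_n})$ is sufficient and $O(\sqrt{\alpha_n})$ is not. If $\alpha_n\sim n^{-q}$ and $\lambda_n=\lambda+bn^{-p}$, where $b\ne0$ and $0<2p<q<1$, then the worst-case number of fluctuations of a fixed small size among the first $N$ iterates has exact order $N^{q/2-p}$. We also find the sharp modulus of continuity of the regularized solution with respect to the inner resolvent parameter.
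\end{abstract}

\section{Introduction}

Let $A:\HH_1\to\HH_2$ be a bounded linear operator between real Hilbert spaces. For $j=1,2$, let $\BB_j$ be a set-valued mapping and $f_j$ a single-valued mapping on $\HH_j$. The \emph{split variational inclusion} (SVI) of Moudafi \cite{Mou} asks for a point $x^*\in\HH_1$ such that
\begin{equation}\label{SVI}
0\in\BB_1x^*+f_1x^*\quad\text{and}\quad 0\in\BB_2(Ax^*)+f_2(Ax^*).
\end{equation}
For $f_1=f_2=0$, this is the split common null point problem of Byrne et al.\ \cite{BCGR}.

Dey, Izuchukwu, Taiwo and Reich \cite{DITR} select a solution with the help of a mapping $\FF:\HH_1\to\HH_1$. Their assumptions are the following:
\begin{itemize}
\item[(A1)] both $\BB_j$ are maximal monotone;
\item[(A2)] both $f_j$ are $\tau$-inverse strongly monotone ($\tau$-ism);
\item[(A3)] $\FF$ is strongly monotone with constant $\gamma$ and Lipschitz with constant $L$;
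\item[(A4)] the set $\Omega$ of solutions of \eqref{SVI} is not empty.
\end{itemize}
Write $J^{\BB}_\lambda=(I+\lambda\BB)^{-1}$ and
\[
D_\lambda=\bigl(I-J^{\BB_2}_\lambda(I-\lambda f_2)\bigr)A,\qquad S_\lambda=A^*D_\lambda,\qquad G_{\alpha,\lambda}=f_1+S_\lambda+\alpha\FF .
\]
It is shown in \cite[Section 3]{DITR} that, for $\alpha>0$ and $0<\lambda<2\tau$, the inclusion
\begin{equation}\label{RSVI}
0\in\BB_1x+G_{\alpha,\lambda}x
\end{equation}
has a unique solution $x_{\alpha,\lambda}$. As $\alpha\to0$, this net converges strongly to the unique $u\in\Omega$ satisfying $\ip{\FF u}{x-u}\ge0$ for all $x\in\Omega$. The main theorem of \cite{DITR} states that the iterates
\begin{equation}\label{Alg}
z_{n+1}=J^{\BB_1}_{\lambda_n}(z_n-\lambda_nG_nz_n),\qquad G_n=G_{\alpha_n,\lambda_n},
\end{equation}
also converge strongly to $u$. Throughout this paper, we impose its parameter conditions in the following form, where $a>0$ is an upper bound for $\|A\|$:
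\begin{itemize}
\item[(B1)] $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
\item[(B2)] $\alpha_n-\alpha_{n+1}=o(\alpha_n^2)$;
\item[(B3)] $\lambda_n\in\Lambda=[c,\bar\lambda]$, where $0<c<\bar\lambda=\frac12\min\{\tau,a^{-2}\}$.
\end{itemize}
The only restriction that we have added is the monotonicity of $\{\alpha_n\}$.

No rate of convergence holds for all problems. To see this, take $\HH_1=\mathbb R$, $\BB_1x=tx$ with $t>0$ small, $f_1=f_2=\BB_2=0$, $\FF x=x-1$ and $z_1=1$. A standard substitute for a rate is a bound on the number of times that the sequence moves by at least $\eps$; see Avigad and Rute \cite{AR} and Kohlenbach and Safarik \cite{KS}. If $\FF x=\gamma(x-x_0)$, then Halpern's argument \cite{Hal} shows that the net $\alpha\mapsto x_{\alpha,\lambda}$ makes $O(\eps^{-2})$ such moves; see Kohlenbach \cite{Koh}. A regularization net may nevertheless have infinite length, as shown by Bolte and Pauwels \cite{BP}, who extend an example of Torralba. For general $\FF$, K\"ornlein \cite{Kor} and Kohlenbach and Pinto \cite{KP} obtained rates of metastability for the related hybrid steepest descent and viscosity methods. Such rates do not by themselves bound the number of moves.

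Algorithm \eqref{Alg} has a special feature. Its step size also occurs inside $S_{\lambda_n}$, so a change of step size changes the net that the iterates follow. This raises a question: \emph{for which step sizes can the convergence theorem of \cite{DITR} be strengthened to a bound on the oscillation of the iterates that does not depend on the problem?}

We answer this question completely for monotone step sizes with limit $\lambda$. Under (B1)--(B3), and over the normalized class of problems in Definition \ref{def}, such a bound exists if and only if
\begin{equation}\label{crit}
|\lambda_n-\lambda|=O(\sqrt{\alpha_n})
\end{equation}
(Theorem \ref{thm:main}). When \eqref{crit} fails, an orbit can contain arbitrarily many points at a fixed mutual distance. This happens already when $f_1=f_2=0$, $A=aI$, $\BB_2$ is linear and $\FF x=\gamma(x-x_0)$. If only a nonincreasing upper bound for $|\lambda_n-\lambda|$ is known, then the exact condition on that bound is $o(\sqrt{\alpha_n})$ (Theorem \ref{thm:env}). For parameters of power type we also find the exact order of the worst-case number of moves among the first $N$ iterates (Theorem \ref{thm:power}). We know of no earlier result on how an inner resolvent parameter affects this number.

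To construct our examples, we prescribe part of the graph of $\BB_1$ and then extend it. The idea of prescribing an orbit first goes back to Genel and Lindenstrauss \cite{GL}; see also Bauschke and Tung \cite{BT}. Our orbits follow a screw line in the sense of von Neumann and Schoenberg \cite{vNS}. The change of the inner parameter supplies the force that moves the iterates along this line.

Section 2 contains notation and basic facts. Section 3 treats the dependence of $x_{\alpha,\lambda}$ on its two parameters. The criteria for the algorithm are proved in Section 4 and applied in Section 5.

\section{Preliminaries}

We use standard facts about monotone operators from \cite{BC}. In particular, resolvents of maximal monotone mappings are nonexpansive and everywhere defined, every monotone set has a maximal monotone extension, and $I-tf$ is nonexpansive if $f$ is $\eta$-ism and $0\le t\le2\eta$.

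\begin{definition}\label{def}
A sequence $\{z_n\}$ has $k$ \emph{$\eps$-fluctuations} if there are indices $m_1<n_1\le m_2<n_2\le\dots\le m_k<n_k$ with $\|z_{m_i}-z_{n_i}\|\ge\eps$ for every $i$. The same definition applies to a net, ordered by decreasing $\alpha$.

Fix positive numbers $\tau,a,R$ and $\gamma\le L$. Let $\PP$ be the class of all problems, each with an initial point $z_1$, which satisfy (A1)--(A4) and $\|A\|\le a$, and which have a solution $x^*$ with
\[
\|z_1-x^*\|\le R,\qquad \|\FF x^*\|\le\gamma R .
\]
Let $\NN(\eps,N)$ be the largest number of $\eps$-fluctuations of the iterates $z_1,\dots,z_N$ of \eqref{Alg} over all problems in $\PP$, and let $\NN(\eps)=\sup_N\NN(\eps,N)$.
\end{definition}

Replacing each mapping $T$ of a problem by $tT(\cdot/t)$, and $z_1$ by $tz_1$, multiplies $R$, the net and the iterates by $t$. We may therefore take $R=4$ in our examples.

The letter $C$ denotes positive constants that depend only on $\tau,a,R,\gamma,L,c$, on $\{\alpha_n\}$, and on the constants in any further hypothesis on the step sizes. Unless we say otherwise, all estimates are uniform over $\PP$. We put $\nu=c\gamma/2$ and $\alpha_*=\gamma/(4\bar\lambda L^2)$, so that $\nu\alpha_*\le1/8$.

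\begin{lemma}\label{lem:basic}
Let $\lambda,\mu\in\Lambda$ and $x,y\in\HH_1$.
\begin{enumerate}
\item[(i)] $D_\lambda$ vanishes on $\Omega$, and $\ip{S_\lambda x-S_\lambda y}{x-y}\ge\frac12\|D_\lambda x-D_\lambda y\|^2$.
\item[(ii)] $\|D_\lambda x-D_\mu x\|\le c^{-1}|\lambda-\mu|\,\|D_\lambda x\|$.
\item[(iii)] If $0\le\alpha\le\alpha_*$, then $I-\lambda G_{\alpha,\lambda}$ is $(1-\nu\alpha)$-Lipschitz.
\item[(iv)] If $\alpha_n\le\alpha_*$ and $g\in(\BB_1+G_n)x$, then
\[
\|z_{n+1}-x\|\le(1-\nu\alpha_n)\|z_n-x\|+\lambda_n\|g\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The mapping $J_\lambda^{\BB_2}(I-\lambda f_2)$ is nonexpansive and fixes the zeros of $\BB_2+f_2$. Its complement is therefore $\frac12$-ism.

(ii) Put $y=Ax$, and let $\BB$ be $\BB_2$ shifted by the constant vector $f_2y$. Then $D_\lambda x=y-J_\lambda^{\BB}y$. Now use the identity $J^{\BB}_\lambda y=J^{\BB}_\mu\bigl(y-(1-\mu/\lambda)(y-J^{\BB}_\lambda y)\bigr)$.

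(iii) By (i), $S_\lambda$ is $(2a^2)^{-1}$-ism. We have
\[
I-\lambda G_{\alpha,\lambda}=\tfrac14(I-4\lambda f_1)+\tfrac12(I-2\lambda S_\lambda)+\tfrac14(I-4\lambda\alpha\FF).
\]
The first two mappings in parentheses are nonexpansive. The third has Lipschitz constant at most $(1-8\lambda\alpha\gamma+16\lambda^2\alpha^2L^2)^{1/2}\le1-2\lambda\alpha\gamma$.

(iv) This follows from (iii), since $x=J^{\BB_1}_{\lambda_n}(x-\lambda_nG_nx+\lambda_ng)$.
\end{proof}

The next lemma is Hilbert's inequality \cite{MV}, applied to each coordinate.

\begin{lemma}\label{lem:Hilbert}
For vectors $x_1,\dots,x_k,y_1,\dots,y_k$ in a Hilbert space,
\[
\Bigl|\sum_{i\ne j}\frac{\ip{y_i}{x_j}}{j-i}\Bigr|\le\pi\Bigl(\sum_i\|y_i\|^2\Bigr)^{1/2}\Bigl(\sum_j\|x_j\|^2\Bigr)^{1/2}.
\]
\end{lemma}

We shall often use the following elementary fact. If $t_n,K\ge0$, $b_n\in[0,1]$ and $t_{n+1}\le(1-b_n)t_n+Kb_n$ for $m\le n<N$, then
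\begin{equation}\label{rec}
t_N\le K+t_m\exp\Bigl(-\sum_{m\le n<N}b_n\Bigr).
\end{equation}

Finally, let $M_k$ be the first index $n$ with $\alpha_n\le2^{-k}$, and let $I_k=\{n:M_k\le n<M_{k+1}\}$. Conditions (B1) and (B2) give $\alpha_n/\alpha_{n+1}=1+o(\alpha_n)$. Consequently,
\begin{equation}\label{slow}
\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\to0,\qquad n\alpha_n\to\infty,\qquad 2^k\alpha_{M_k}\to1,\qquad \sum_{n\in I_k}\alpha_n\to\infty .
\end{equation}
For the last limit, note that $\sum_{n\in I_k}\log(\alpha_n/\alpha_{n+1})\to\log2$. We fix $n_0$ such that
\begin{equation}\label{n0}
\alpha_n\le\alpha_*\quad\text{and}\quad \alpha_n/\alpha_{n+1}\le1+\nu\alpha_n/4\qquad(n\ge n_0).
\end{equation}

\section{Properties of the two-parameter net}

We first keep $\lambda\in\Lambda$ fixed and write $x_\alpha=x_{\alpha,\lambda}$. The following estimates are those of \cite[Section 3]{DITR}, with the terms in $D_\lambda$ retained.

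\begin{lemma}\label{lem:net}
For every problem in $\PP$ and $0<\alpha'\le\alpha$,
\begin{gather}
\|x_\alpha-x^*\|\le R,\qquad\|\FF x_\alpha\|\le2LR,\qquad\|D_\lambda x_\alpha\|\le C\sqrt\alpha,\label{net1}\\
\tfrac12\|D_\lambda x_\alpha-D_\lambda x_{\alpha'}\|^2+\gamma\alpha'\|x_\alpha-x_{\alpha'}\|^2\le(\alpha-\alpha')\ip{\FF x_\alpha}{x_{\alpha'}-x_\alpha}.\label{net2}
\end{gather}
\end{lemma}

\begin{proof}
The monotonicity of $\BB_1+f_1$ and Lemma \ref{lem:basic}(i) give
\[
\tfrac12\|D_\lambda x_\alpha\|^2\le\alpha\ip{\FF x_\alpha}{x^*-x_\alpha}\le\alpha\gamma\|x_\alpha-x^*\|\bigl(R-\|x_\alpha-x^*\|\bigr),
\]
which implies \eqref{net1}. In the same way,
\[
\tfrac12\|D_\lambda x_\alpha-D_\lambda x_{\alpha'}\|^2\le\ip{\alpha\FF x_\alpha-\alpha'\FF x_{\alpha'}}{x_{\alpha'}-x_\alpha}.
\]
Together with (A3), this yields \eqref{net2}.
\end{proof}

For the net itself we need only a qualitative fluctuation bound.

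\begin{lemma}\label{lem:fluct}
For each $\eps>0$ there is a number $N_0(\eps)$ such that, for every problem in $\PP$ and every $\lambda\in\Lambda$, the net $\{x_\alpha\}$ has at most $N_0(\eps)$ $\eps$-fluctuations.
\end{lemma}

\begin{proof}
By \eqref{net2}, $\ip{\FF x}{y-x}\ge0$ whenever $y$ follows $x$ in the net. Let $y_1,y_1',\dots,y_k,y_k'$ be points of the net, in this order, with $\|y_i-y_i'\|\ge\eps$. For $i<j$,
\begin{equation}\label{sep}
\gamma\eps^2\le\ip{\FF y_i'}{y_i'-y_i}\le\ip{\FF y_i'}{y_j-y_i}\le2LR\|y_j-y_i\|.
\end{equation}
Move the origin to $x^*$ and put $t_i=\ip{\FF y_i}{y_i}$. Since $t_i\le\ip{\FF y_i}{y_j}$, we get
\[
\gamma\|y_j-y_i\|^2\le\ip{\FF y_j-\FF y_i}{y_j-y_i}\le(t_j-t_i)+\bigl(\ip{\FF y_i}{y_j}-\ip{\FF y_j}{y_i}\bigr).
\]
Divide by $j-i$ and sum over $i<j$. By Lemma \ref{lem:Hilbert} and \eqref{net1}, each of the two terms on the right contributes at most $2\pi kLR^2$. By \eqref{sep}, the left side contributes at least $\gamma(\gamma\eps^2/2LR)^2k(\log k-1)$. This bounds $k$.
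\end{proof}

We now describe the model used in all our lower bounds. Let $\HH_1=\HH_2=\mathbb Re\oplus L^2((0,\infty);\mathbb C)$, where $e$ is a unit vector and the second summand has the real inner product $\operatorname{Re}\int y_1\overline{y_2}$. Define
\[
Y(\theta)(\xi)=\exp\bigl((i\theta-\tfrac12)\xi\bigr),\qquad Z(\theta)=e+Y(\theta).
\]
A dot denotes differentiation in $\theta$. We have $\|Y\|^2=1$, $\|\dot Y\|^2=2$, $\|\ddot Y\|^2=24$ and
\begin{equation}\label{kernel}
\int_0^\infty Y(\theta+h)\overline{Y(\theta)}\,d\xi=\frac{1+ih}{1+h^2}.
\end{equation}
Given $0<\beta\le a^2$, take $\omega=\pm\sqrt\beta/(2a\bar\lambda)$ and set
\begin{equation}\label{model}
\begin{gathered}
A=aI,\qquad f_1=f_2=0,\qquad \BB_2(te+y)=-i\omega y,\\
\FF x=\gamma\bigl(x-3e-Y(0)\bigr),\qquad z_1=Z(0).
\end{gathered}
\end{equation}
The operator $\BB_2$ is bounded and skew-adjoint, hence maximal monotone. Any maximal monotone $\BB_1$ with $0\in\BB_10$ completes \eqref{model} to a problem in $\PP$, with $x^*=0$ and $R=4$. A direct computation gives
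\[
S_\lambda(te+y)=\bigl(\rho(\lambda)-i\kappa(\lambda)\bigr)y,\qquad
\rho(\lambda)=\frac{a^2\lambda^2\omega^2}{1+\lambda^2\omega^2},\qquad
\kappa(\lambda)=\frac{a^2\lambda\omega}{1+\lambda^2\omega^2}.
\]
On $\Lambda$ we have $|\lambda\omega|\le\frac12$. Thus $\kappa$ is increasing if $\omega>0$ and decreasing if $\omega<0$, and
\begin{equation}\label{kappa}
0\le\rho(\lambda)\le\beta/4,\qquad C^{-1}\sqrt\beta\,|\lambda-\mu|\le|\kappa(\lambda)-\kappa(\mu)|\le C\sqrt\beta\,|\lambda-\mu|.
\end{equation}
The values that we assign to $\BB_1$ at $Z(\theta)$ have the form
\[
w(\theta,v,\alpha,\lambda)=-v\dot Y(\theta)-G_{\alpha,\lambda}Z(\theta).
\]

\begin{lemma}\label{lem:mono}
Let $w=w(\theta,v,\alpha,\lambda)$ and $w'=w(\theta',v',\alpha',\lambda')$, where $\alpha,\alpha'>0$ and $\lambda,\lambda'\in\Lambda$.
\begin{enumerate}
\item[(i)] If $\gamma\alpha\ge\beta/4$, then $\ip{w}{Z(\theta)}\ge0$.
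\item[(ii)] Let $\theta\ge0$, $h=\theta'-\theta>0$ and $\gamma\alpha'\le\beta$. If $\theta=0$ or $\alpha'\le\alpha\le\beta/\gamma$, then
\[
\ip{w'-w}{Z(\theta')-Z(\theta)}\ge\frac h{1+h^2}\Bigl(\kappa(\lambda')-\kappa(\lambda)-\frac{2(v'-v)}{1+h^2}-4\beta h\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
w=-v\dot Y(\theta)+\bigl(i\kappa(\lambda)-\rho(\lambda)\bigr)Y(\theta)-\gamma\alpha\bigl(Y(\theta)-Y(0)-2e\bigr).
\]
Hence $\ip w{Z(\theta)}=-\rho(\lambda)+\gamma\alpha\bigl(1+(1+\theta^2)^{-1}\bigr)$, which proves (i).

For (ii), put $\Delta=Y(\theta')-Y(\theta)$. By \eqref{kernel}, for both $t=\theta$ and $t=\theta'$,
\[
\ip{iY(t)}{\Delta}=\frac h{1+h^2},\qquad\ip{\dot Y(t)}{\Delta}=\frac{2h}{(1+h^2)^2}.
\]
Moreover,
\[
\ip{Y(\theta')}{\Delta}=-\ip{Y(\theta)}{\Delta}=\frac{h^2}{1+h^2},\qquad\ip{Y(0)}{\Delta}\le0,\qquad\ip e\Delta=0.
\]
If $\theta=0$, then $\ip w\Delta$ does not depend on $\alpha$, and we may replace $\alpha$ by $\alpha'$. So we may assume that $\alpha'\le\alpha\le\beta/\gamma$. Now
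\begin{align*}
\ip{w'-w}{\Delta}={}&\frac{(\kappa(\lambda')-\kappa(\lambda))h}{1+h^2}-\frac{2(v'-v)h}{(1+h^2)^2}\\
&-\bigl(\rho(\lambda)+\rho(\lambda')+\gamma\alpha+\gamma\alpha'\bigr)\frac{h^2}{1+h^2}-\gamma(\alpha-\alpha')\ip{Y(0)}{\Delta}.
\end{align*}
The sum in the third term is at most $4\beta$, and the last term, with its sign, is nonnegative.
\end{proof}

By \eqref{net2}, a small relative change of $\alpha$ moves $x_{\alpha,\lambda}$ only a little. The next theorem shows that a change of $\lambda$ of order $\sqrt\alpha$ can move it by a fixed amount.

\begin{theorem}\label{thm:net}
For every problem in $\PP$, every $\alpha>0$ and all $\lambda,\mu\in\Lambda$,
\[
\|x_{\alpha,\lambda}-x_{\alpha,\mu}\|\le C\min\{1,|\lambda-\mu|/\sqrt\alpha\}.
\]
Conversely, for each $\alpha\in(0,a^2/\gamma]$ there is a problem in $\PP$ such that
\[
\|x_{\alpha,\lambda}-x_{\alpha,\mu}\|\ge C^{-1}\min\{1,|\lambda-\mu|/\sqrt\alpha\}\qquad\text{for all }\lambda,\mu\in\Lambda .
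\]
\end{theorem}

\begin{proof}
The mapping $\BB_1+G_{\alpha,\mu}$ is $\alpha\gamma$-strongly monotone. Its value at $x_{\alpha,\lambda}$ contains $(S_\mu-S_\lambda)x_{\alpha,\lambda}$, whose norm is at most $C|\lambda-\mu|\sqrt\alpha$ by Lemma \ref{lem:basic}(ii) and \eqref{net1}. Together with $\|x_{\alpha,\lambda}-x_{\alpha,\mu}\|\le2R$, this gives the upper bound.

For the lower bound, use \eqref{model} with $\beta=\gamma\alpha$ and $\omega>0$, and put $\theta(\lambda)=\kappa(\lambda)/(4\beta)$. By Lemma \ref{lem:mono}, the pair $(0,0)$ and the pairs
\[
\bigl(Z(\theta(\lambda)),\,w(\theta(\lambda),0,\alpha,\lambda)\bigr),\qquad\lambda\in\Lambda,
\]
form a monotone set. Let $\BB_1$ be a maximal monotone extension of it. Then $x_{\alpha,\lambda}=Z(\theta(\lambda))$. The assertion follows from \eqref{kappa} and
\begin{equation}\label{dist}
\|Z(\theta+h)-Z(\theta)\|=\Bigl(\frac{2h^2}{1+h^2}\Bigr)^{1/2}\ge\min\{1,|h|\}.\qedhere
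\end{equation}
\end{proof}

\section{Oscillation of the algorithm}

We begin with estimates that hold for all step sizes satisfying (B3). Put
\[
s_n=\|z_{n+1}-z_n\|/\lambda_n,\qquad r_n=\|D_{\lambda_n}z_n\|,\qquad\delta_n=|\lambda_{n+1}-\lambda_n|.
\]

\begin{lemma}\label{lem:iter}
For every problem in $\PP$ and every $n$, we have $\|z_n-x^*\|+\|\FF z_n\|\le C$. For every $x\in\Omega$,
\begin{equation}\label{energy}
\|z_{n+1}-x\|^2\le\|z_n-x\|^2-\tfrac{c^2}8s_n^2-\tfrac c5r_n^2-2\lambda_n\alpha_n\ip{\FF z_n}{z_{n+1}-x}.
\end{equation}
For $n\ge n_0$,
\begin{equation}\label{speed}
s_{n+1}\le(1-\nu\alpha_n)s_n+C\delta_nr_{n+1}+C(\alpha_n-\alpha_{n+1}),\qquad r_{n+1}^2\le C(s_n+\alpha_n).
\end{equation}
For $N\ge m\ge n_0$,
\begin{equation}\label{length}
\sum_{n=m}^Ns_n\le C\Bigl(\frac{s_m}{\alpha_m}+\sum_{n=m}^N\frac{\delta_nr_{n+1}}{\alpha_n}+\log\frac{\alpha_m}{\alpha_{N+1}}\Bigr).
\end{equation}
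The constants do not depend on $\{\lambda_n\}$.
\end{lemma}

\begin{proof}
Since $\alpha_n\FF x^*\in(\BB_1+G_n)x^*$, boundedness follows from Lemma \ref{lem:basic}(iv) and \eqref{rec}. For the finitely many $n<n_0$, the inequality in that lemma holds with the factor $1+\bar\lambda L$ in place of $1-\nu\alpha_n$.

Let $x\in\Omega$ and $d=z_{n+1}-z_n$. The monotonicity of $\BB_1$ gives
\[
\|z_{n+1}-x\|^2\le\|z_n-x\|^2-\|d\|^2-2\lambda_n\ip{G_nz_n-f_1x}{z_{n+1}-x}.
\]
By (A2), Lemma \ref{lem:basic}(i) and Young's inequality,
\begin{align*}
-2\lambda_n\ip{f_1z_n-f_1x}{z_{n+1}-x}&\le\tfrac{\lambda_n}{2\tau}\|d\|^2\le\tfrac14\|d\|^2,\\
-2\lambda_n\ip{S_{\lambda_n}z_n}{z_{n+1}-x}&\le-\lambda_nr_n^2+2\lambda_nar_n\|d\|\le-\tfrac15\lambda_nr_n^2+\tfrac58\|d\|^2 .
\end{align*}
This proves \eqref{energy}.

Next, the vector $g=\lambda_n^{-1}\bigl((I-\lambda_nG_n)z_n-(I-\lambda_nG_n)z_{n+1}\bigr)$ belongs to $(\BB_1+G_n)z_{n+1}$, and $\|g\|\le(1-\nu\alpha_n)s_n$. Lemma \ref{lem:basic}(iv), at step $n+1$ and with $x=z_{n+1}$, gives
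\[
s_{n+1}\le\|g+G_{n+1}z_{n+1}-G_nz_{n+1}\|.
\]
The first inequality of \eqref{speed} now follows from Lemma \ref{lem:basic}(ii). The monotonicity of $\BB_1+f_1$ gives
\[
\tfrac12\|D_{\lambda_n}z_{n+1}\|^2\le\ip{g-\alpha_n\FF z_{n+1}}{z_{n+1}-x^*}\le C(s_n+\alpha_n).
\]
Since $r_{n+1}\le C\|D_{\lambda_n}z_{n+1}\|$, this proves the second inequality.

Finally, divide the first inequality of \eqref{speed} by $\alpha_{n+1}$ and use \eqref{n0} to get
\[
\frac{s_{n+1}}{\alpha_{n+1}}\le\frac{s_n}{\alpha_n}-\frac\nu2s_n+C\frac{\delta_nr_{n+1}}{\alpha_n}+C\log\frac{\alpha_n}{\alpha_{n+1}}.
\]
Summation yields \eqref{length}.
\end{proof}

\begin{theorem}\label{thm:suff}
Assume (B1)--(B3) and one of the following conditions:
\begin{enumerate}
\item[(a)] $|\lambda_n-\lambda|=o(\sqrt{\alpha_n})$ for some $\lambda$;
\item[(b)] $\sum_{j\ge n}|\lambda_{j+1}-\lambda_j|=O(\sqrt{\alpha_n})$.
\end{enumerate}
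Then $\NN(\eps)<\infty$ for every $\eps>0$.
\end{theorem}

\begin{proof}
In both cases $\lambda_n$ tends to some $\lambda\in\Lambda$, and \eqref{crit} holds. Write $x_\alpha=x_{\alpha,\lambda}$ and $E_n=\|z_n-x_{\alpha_n}\|$. By \eqref{net2} and (B2), $\|x_{\alpha_n}-x_{\alpha_{n+1}}\|=o(\alpha_n)$. Lemma \ref{lem:basic}(ii),(iv), with $g=(S_{\lambda_n}-S_\lambda)x_{\alpha_n}$, then gives
\begin{equation}\label{track}
E_{n+1}\le(1-\nu\alpha_n)E_n+C|\lambda_n-\lambda|\,\|D_\lambda x_{\alpha_n}\|+o(\alpha_n).
\end{equation}
Under (a), it follows from \eqref{net1} and \eqref{rec} that $E_n\to0$ uniformly over $\PP$. If $E_n\le\eps/4$ for $n\ge n_1$, then $\NN(\eps)\le n_1+N_0(\eps/2)$ by Lemma \ref{lem:fluct}.

Now assume (b). We show that the orbit has bounded length on each block $I_k$, and that it is close to the net on all but boundedly many blocks.

\emph{Step 1: the length on a block.} Put $t_n=\sqrt{s_n+\alpha_n}$. By \eqref{speed} and (B2), for $n\ge n_0$ and some constant $C_1$,
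\[
t_{n+1}^2\le(1-\nu\alpha_n)t_n^2+C_1\delta_nt_n+C\alpha_n^2 .
\]
Since $t_{n+1}\le(t_n^2+t_{n+1}^2)/(2t_n)$ and $t_n\ge\sqrt{\alpha_n}$, we obtain
\[
t_{n+1}\le(1-\nu\alpha_n/2)t_n+C_1\delta_n+C\alpha_n^{3/2}.
\]
By (b), the numbers $U_n=t_n+C_1\sum_{j\ge n}\delta_j$ therefore satisfy $U_{n+1}\le(1-\nu\alpha_n/2)U_n+C\alpha_n^{3/2}$. In view of \eqref{n0},
\[
\frac{U_{n+1}}{\sqrt{\alpha_{n+1}}}\le\Bigl(1-\frac{\nu\alpha_n}4\Bigr)\frac{U_n}{\sqrt{\alpha_n}}+C\alpha_n .
\]
Thus $U_n\le C\sqrt{\alpha_n}$, and so $s_n\le C\alpha_n$ and $r_{n+1}\le C\sqrt{\alpha_n}$. Inserting these bounds and (b) in \eqref{length}, we get
\begin{equation}\label{block}
\sum_{n\in I_k}\|z_{n+1}-z_n\|\le C\qquad\text{whenever }M_k\ge n_0 .
\end{equation}

\emph{Step 2: the good blocks.} Fix $\eta\in(0,1)$. Call $k$ \emph{good} if any two points $x_\alpha$ with $\alpha\in[\eta2^{-k-1},2^{-k+1}]$ are at distance less than $\eta$. Choose an integer $\ell>2+\log_2(1/\eta)$. Two of these intervals are disjoint if their indices differ by at least $\ell$. By Lemma \ref{lem:fluct}, at most $\ell N_0(\eta)$ indices $k$ are not good.

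Let $k$ be good and $n\in I_{k-1}\cup I_k$. Apply \eqref{net2} with $\alpha=\alpha_n$ and $\alpha'=\eta\alpha_n$, and apply \eqref{net1} to $x_{\alpha'}$. This gives $\|D_\lambda x_{\alpha_n}\|\le C\sqrt{\eta\alpha_n}$. For large $k$, \eqref{track} becomes
\[
E_{n+1}\le(1-\nu\alpha_n)E_n+C\sqrt\eta\,\alpha_n\qquad(n\in I_{k-1}\cup I_k).
\]
By \eqref{rec} and the last limit in \eqref{slow}, there is $k_0(\eta)$, independent of the problem, such that $E_n\le C\sqrt\eta$ for $n\in I_k$ whenever $k\ge k_0(\eta)$ is good. Here $C$ does not depend on $\eta$. Choose $\eta$ so that $C\sqrt\eta\le\eps/4$, and enlarge $k_0$ so that $M_{k_0}\ge n_0$.

\emph{Step 3: counting.} Let $W$ be the union of the blocks $I_k$ for which $k<k_0$ or $k$ is not good. There is a number $K$, independent of the problem, such that $W$ is a union of at most $K$ intervals and, by \eqref{block}, $\sum_{n\in W}\|z_{n+1}-z_n\|\le K$. Consider the index intervals $[m_i,n_i]$ of a family of $\eps$-fluctuations. At most $K/\eps$ of them lie in $W$, and at most $2K$ meet both $W$ and its complement. Each of the others gives an $\eps/2$-fluctuation of the net. Hence $\NN(\eps)\le K/\eps+2K+N_0(\eps/2)$.
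\end{proof}

For the converse, Theorem \ref{thm:net} is not enough. The step sizes may jump or drift quickly, and then the iterates need not be close to $x_{\alpha_n,\lambda_n}$. We therefore build the velocity of the orbit into $\BB_1$.

Suppose that $\{\lambda_n\}$ is monotone. Let $M<N$ satisfy $\alpha_N\ge\alpha_M/4$ and $\gamma\alpha_M\le a^2$. In \eqref{model}, take $\beta=\gamma\alpha_M$ and choose the sign of $\omega$ so that $\kappa_n=\kappa(\lambda_n)$ is nondecreasing. Let $P>0$, and let $d_1,\dots,d_N$ satisfy
\begin{equation}\label{d}
d_n=0\quad(n\le M),\qquad 0\le d_n-d_{n-1}\le\kappa_n-\kappa_{n-1}\quad(M<n\le N).
\end{equation}
Starting from $\theta_1=0$, define $v_n$ and $\theta_{n+1}$ for $n\le N$ by
\begin{equation}\label{theta}
\theta_{n+1}=\theta_n+\lambda_nv_n,\qquad v_n+P\theta_{n+1}=d_n/4 .
\end{equation}
Then $v_n=\theta_{n+1}=0$ for $n\le M$, and
\begin{equation}\label{v}
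(1+P\lambda_n)v_n=v_{n-1}+(d_n-d_{n-1})/4\qquad(M<n\le N).
\end{equation}
Hence $v_n\ge0$, the sequence $\{\theta_n\}$ is nondecreasing, $v_n\le d_n/4$ and $\theta_{n+1}\le d_n/(4P)$.

\begin{lemma}\label{lem:orbit}
Let $\{\lambda_n\}$ be monotone. There is an index $M_*$, independent of $N$, $P$ and $\{d_n\}$, with the following property. Suppose that $M\ge M_*$ and that, for all $m<n\le N$, the number $h=\theta_{n+1}-\theta_{m+1}$ satisfies
\begin{equation}\label{cond}
\frac{d_n-d_m}2+\frac{2Ph}{1+h^2}\ge4\beta h .
\end{equation}
Then, for some problem in $\PP$, at least $\theta_{N+1}/2$ of the iterates $z_1,\dots,z_{N+1}$ are at mutual distance at least $R/8$.
\end{lemma}

\begin{proof}
Take $R=4$. Put $y_n=Z(\theta_n)$ and $w_n=w(\theta_{n+1},v_n,\alpha_n,\lambda_n)$. We claim that $(0,0)$ and the pairs $(y_{n+1},w_n)$, $n\le N$, form a monotone set. Since $\gamma\alpha_n\ge\beta/4$, Lemma \ref{lem:mono}(i) covers the comparisons with $(0,0)$. Let $m<n$. If $h=0$, there is nothing to check. If $h>0$, then $n>M$, and either $\theta_{m+1}=0$ or $m>M$. So Lemma \ref{lem:mono}(ii) applies. By \eqref{theta}, $v_n-v_m=(d_n-d_m)/4-Ph$. Using \eqref{d} and \eqref{cond}, we find that
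\[
\kappa_n-\kappa_m-\frac{2(v_n-v_m)}{1+h^2}\ge\frac{d_n-d_m}2+\frac{2Ph}{1+h^2}\ge4\beta h .
\]
This proves the claim. Let $\BB_1$ be a maximal monotone extension of this set.

We now compare $z_n$ with $y_n$. Put $h_n=\theta_{n+1}-\theta_n$. Since $w_n\in\BB_1y_{n+1}$,
\[
y_{n+1}=J^{\BB_1}_{\lambda_n}(y_{n+1}+\lambda_nw_n)=J^{\BB_1}_{\lambda_n}(y_n-\lambda_nG_ny_n+\chi_n),
\]
where
\[
\chi_n=y_{n+1}-y_n-h_n\dot Y(\theta_{n+1})-\lambda_n(G_ny_{n+1}-G_ny_n).
\]
For $n\le M$ we have $\chi_n=0$, so $z_n=y_n$ for $n\le M+1$. Let $M<n\le N$, and put $\lambda=\lim\lambda_n$. By \eqref{kappa} and \eqref{d}, $h_n\le\bar\lambda d_n/4\le C\sqrt\beta\,|\lambda_M-\lambda|$. The mapping $G_n$ is $C\sqrt\beta$-Lipschitz. Taylor's formula therefore gives
\[
\|\chi_n\|\le C\bigl(h_n^2+\sqrt\beta\,h_n\bigr)\le C\alpha_n|\lambda_M-\lambda|.
\]
If $M\ge n_0$, then $\|z_{n+1}-y_{n+1}\|\le(1-\nu\alpha_n)\|z_n-y_n\|+\|\chi_n\|$. By \eqref{rec}, $\|z_n-y_n\|\le C|\lambda_M-\lambda|$ for all $n\le N+1$.

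Choose $M_*\ge n_0$ so large that this error is at most $1/4$ and that $h_n\le1$. For each integer $j$ with $0\le2j\le\theta_{N+1}$, select the first $n$ with $\theta_n\ge2j$. The selected values $\theta_n$ differ by at least $1$. By \eqref{dist}, the corresponding iterates are at mutual distance at least $1/2=R/8$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (B1)--(B3), and let $\{\lambda_n\}$ be monotone with limit $\lambda$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $|\lambda_n-\lambda|=O(\sqrt{\alpha_n})$;
\item[(ii)] $\NN(\eps)<\infty$ for every $\eps>0$;
\item[(iii)] the number of iterates at mutual distance at least $R/8$ is bounded over the problems in $\PP$ for which $f_1=f_2=0$, $A=aI$, $\BB_2$ is bounded and skew-adjoint, and $\FF x=\gamma(x-x_0)$ for some $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By monotonicity, (i) is condition (b) of Theorem \ref{thm:suff}. Thus (i) implies (ii), and clearly (ii) implies (iii).

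Suppose that (i) fails. Then
\begin{equation}\label{unb}
\limsup_{k\to\infty}2^{k/2}|\lambda_{M_{k+1}}-\lambda_{M_k}|=\infty .
\end{equation}
Indeed, otherwise a geometric series would give $|\lambda_n-\lambda|\le|\lambda_{M_k}-\lambda|=O(2^{-k/2})=O(\sqrt{\alpha_n})$ for $n\in I_k$.

Fix $K>0$. For a large index $k$, put
\[
M=M_k,\quad M'=M_{k+1},\quad\beta=\gamma\alpha_M,\quad P=2\beta(1+K^2),\quad N=M'+\lceil1/(cP)\rceil .
\]
Since $N-M'=O(1/\alpha_M)$, it follows from \eqref{slow} that $\alpha_M/\alpha_N\to2$. In particular, $\alpha_N\ge\alpha_M/4$ for large $k$. By \eqref{kappa} and \eqref{unb}, we can choose $k$ so that, in addition, $M\ge M_*$ and $\kappa_{M'}-\kappa_M\ge4PK$. Define
\[
d_n=\min\{(\kappa_n-\kappa_M)^+,\,4PK\}.
\]
Then \eqref{d} holds and $0\le\theta_n\le K$. Hence $2P/(1+h^2)\ge4\beta$ for all the numbers $h$ in Lemma \ref{lem:orbit}, and \eqref{cond} holds.

For $M'\le n\le N$ we have $d_n=4PK$, so \eqref{theta} gives $K-\theta_{n+1}=(K-\theta_n)/(1+P\lambda_n)$. Since $(1+cP)^{N-M'}\ge2$, we get $\theta_{N+1}\ge K/2$. Lemma \ref{lem:orbit} now provides at least $K/4$ iterates at mutual distance at least $R/8$, for a rescaling of a problem of the form \eqref{model}. As $K$ is arbitrary, (iii) fails.
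\end{proof}

Without monotonicity of the step sizes, the critical order is excluded.

\begin{theorem}\label{thm:env}
Assume (B1) and (B2). Let $\lambda\in(c,\bar\lambda)$, and let $\{e_n\}$ be positive and nonincreasing. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $e_n=o(\sqrt{\alpha_n})$;
\item[(ii)] $\NN(\eps)<\infty$ for every $\eps>0$ and every sequence $\{\lambda_n\}\subset\Lambda$ with $|\lambda_n-\lambda|\le e_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:suff}(a) shows that (i) implies (ii). Suppose that $e_N\ge\eta\sqrt{\alpha_N}$ for some $\eta>0$ and infinitely many $N$. For a large index $N$ of this kind, put $\alpha=\alpha_N$ and $\mu=\lambda+\eta\sqrt\alpha\in\Lambda$. By Theorem \ref{thm:net}, some problem in $\PP$ satisfies $\|x_{\alpha,\lambda}-x_{\alpha,\mu}\|\ge3\eps$, where $\eps>0$ does not depend on $N$.

Fix $T>0$. For $k=1,2,\dots$, choose such an index $N=N_k$, and consider $k$ consecutive runs of $\lceil T/\alpha\rceil$ indices, the last of which ends at $N_k$. By \eqref{slow}, we can take $N_k$ so large that these runs begin after $n_0$ and $N_{k-1}$, and that $\alpha\le\alpha_n\le(1+1/k)\alpha$ on them. Let the step size alternate between $\lambda$ and $\mu$ from one run to the next. Put $\lambda_n=\lambda$ outside all runs. Since $\{e_n\}$ is nonincreasing, $|\lambda_n-\lambda|\le e_n$ for all $n$.

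Consider the problem chosen for $N_k$. On each of its $k$ runs the point $x=x_{\alpha,\lambda_n}$ is constant. Lemma \ref{lem:basic}(iv), with $g=(\alpha_n-\alpha)\FF x$, gives
\[
\|z_{n+1}-x\|\le(1-\nu\alpha)\|z_n-x\|+C\alpha/k .
\]
By Lemma \ref{lem:iter} and \eqref{rec}, the run ends within $C\exp(-\nu T)+C/k$ of $x$, where $C$ is independent of $T$ and $k$. If $T$ was fixed large enough, this is at most $\eps$ for all large $k$. Therefore $\NN(\eps)\ge k-1$ for all large $k$, and (ii) fails.
\end{proof}

\begin{remark}
The proof in \cite[Section 4]{DITR} treats $S_{\lambda_n}$ as one fixed mapping. It arrives at a recursion which forces $\|z_n-x_{\alpha_n,\lambda}\|\to0$ uniformly over $\PP$, and this is correct for a constant step size. By Lemma \ref{lem:fluct} and Theorem \ref{thm:main}, such uniform convergence is impossible for monotone step sizes that violate \eqref{crit}.

The convergence theorem itself remains true under (B1)--(B3), by the following standard argument, in which constants may depend on the problem. Fix $\alpha>0$ and put $x_\alpha=x_{\alpha,c}$. By \eqref{Alg} and Lemma \ref{lem:basic}(ii), the set $(\BB_1+f_1+S_c)z_{n+1}$ contains a vector $g_n$ with $\|g_n\|\le C(s_n+r_n+\alpha_n)$. Monotonicity gives $\ip{g_n+\alpha\FF x_\alpha}{z_{n+1}-x_\alpha}\ge0$. Hence
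\[
\ip{\FF z_n}{z_{n+1}-u}\ge\gamma\|z_n-u\|^2-C\|x_\alpha-u\|-C_\alpha(s_n+r_n+\alpha_n).
\]
Inserting this in \eqref{energy} and using Young's inequality, we obtain
\[
\|z_{n+1}-u\|^2\le(1-2c\gamma\alpha_n)\|z_n-u\|^2+C\alpha_n\|x_\alpha-u\|+C_\alpha\alpha_n^2 .
\]
Thus $\limsup_n\|z_n-u\|^2\le C\|x_\alpha-u\|$, and the right side tends to zero with $\alpha$.
\end{remark}

\section{Applications}

\subsection{Parameters of power type}

For these parameters our upper and lower estimates have the same order.

\begin{theorem}\label{thm:power}
Assume (B1)--(B3). Suppose that $n^q\alpha_n$ has a finite positive limit, where $0<q<1$, and that $\lambda_n=\lambda+bn^{-p}$, where $b\ne0$ and $p>0$.
\begin{enumerate}
\item[(i)] If $p\ge q/2$, then $\NN(\eps)<\infty$ for every $\eps>0$.
\item[(ii)] If $p<q/2$, then, for $0<\eps\le R/8$ and all large $N$,
\[
C^{-1}N^{q/2-p}\le\NN(\eps,N)\le C\eps^{-1}N^{q/2-p}.
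\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{thm:main}. Let $p<q/2$. Summing \eqref{energy} with $x=x^*$, we get $\sum_{M<n\le2M}r_n^2\le CM^{1-q}$. Since $\delta_n\le Cn^{-p-1}$, the Cauchy--Schwarz inequality gives
\[
\sum_{M\le n<2M}\frac{\delta_nr_{n+1}}{\alpha_n}\le CM^{q-p-1}M^{1/2}M^{(1-q)/2}=CM^{q/2-p}.
\]
Sum over the powers of two $M\le N$ and apply \eqref{length} with $m=n_0$. This yields $\sum_{n\le N}\|z_{n+1}-z_n\|\le CN^{q/2-p}$, which proves the upper bound.

For the lower bound, we apply Lemma \ref{lem:orbit} with $N=2M$ and $M$ large. This is possible because $\alpha_{2M}/\alpha_M\to2^{-q}>1/4$. Take
\[
P=2\beta\bar\lambda/c,\qquad\delta=\min_{M<n\le N}(\kappa_n-\kappa_{n-1}),\qquad d_n=\delta\,(n-M)^+ .
\]
Then \eqref{d} holds, and $\delta\ge C^{-1}M^{-q/2-p-1}$ by \eqref{kappa}. Induction in \eqref{v} shows that $v_n\le\delta/(4cP)$. Hence $\theta_{n+1}-\theta_n\le(d_n-d_{n-1})/(8\beta)$ for $2\le n\le N$. It follows that $4\beta h\le(d_n-d_m)/2$, so \eqref{cond} holds. Finally, since $1/P=O(M^q)=o(M)$,
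\[
\theta_{N+1}=\frac{d_N/4-v_N}P\ge\frac\delta{4P}\Bigl(M-\frac1{cP}\Bigr)\ge C^{-1}M^{q/2-p}.
\]
Thus $\NN(R/8,2M+1)\ge\theta_{N+1}/2-1\ge C^{-1}M^{q/2-p}$ for all large $M$.
\end{proof}

\begin{example}
The first experiment in \cite[Section 6]{DITR} uses $\alpha_n=3/(\sqrt n+3)$ and $\lambda_n=n/(7n+3)$. Suppose that $[1/14,1/7]\subset\Lambda$. Since $|\lambda_n-1/7|=O(1/n)$, Theorem \ref{thm:main} gives $\NN(\eps)<\infty$ for every $\eps>0$. The step sizes $\lambda_n=1/7-n^{-1/5}/14$ increase to the same limit. For them, however, $\NN(R/8,N)$ has exact order $N^{1/20}$.
\end{example}

\subsection{A single split common null point problem}

The problems constructed so far depend on the desired number of fluctuations. They can be combined into one problem.

\begin{corollary}
Assume (B1)--(B3), and let $\{\lambda_n\}$ be a monotone sequence that violates \eqref{crit}. Put $\eps_j=2^{-j-3}R$, and let $\{K_j\}_{j\ge1}$ be any sequence of positive integers. There is one problem in $\PP$, with $f_1=f_2=0$, $A=aI$ and $\FF x=\gamma(x-x_0)$, whose iterates have at least $K_j$ $\eps_j$-fluctuations for every $j$.
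\end{corollary}

\begin{proof}
For each $j$, the proof of Theorem \ref{thm:main} gives a problem of this form, with $x^*=0$, whose iterates have at least $K_j$ fluctuations of size $R/8$. Rescale it by $2^{-j}$, and take the orthogonal direct sum of these problems. The direct sums of the operators $\BB_1$ and of the operators $\BB_2$ are maximal monotone, because every summand has a zero at the origin. Since $\sum4^{-j}<1$, the resulting problem belongs to $\PP$. Algorithm \eqref{Alg} acts on each summand separately, which proves the assertion.
\end{proof}

For rapidly growing $K_j$, the iterates of this problem converge strongly, but no power of $1/\eps$ bounds their number of $\eps$-fluctuations. Each of its nets $\alpha\mapsto x_{\alpha,\lambda}$ has only $O(\eps^{-2})$ of them.

\begin{remark}
These lower bounds come from the inner parameter alone. Suppose that $S_{\lambda_n}$ in \eqref{Alg} is replaced by $S_\lambda$ for one fixed $\lambda\in\Lambda$. The proofs of Lemma \ref{lem:basic}(iii),(iv) are unchanged, and \eqref{track} holds without its middle term. The modified algorithm therefore has a uniform fluctuation bound for all parameters satisfying (B1)--(B3). The same holds for \eqref{Alg} itself on the problems in which $f_2=0$ and $\BB_2$ is a normal cone, since $S_\lambda$ is then independent of $\lambda$.
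\end{remark}

\end{document}
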